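# Governing Equations from One Noisy View: Nearly Parametric Rates for Generic Damped Polynomial Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for discovering latent governing equations usually learn the equations together with a map between observations and latent states. We show that the equations can be much easier to estimate than this map. We consider a stationary diffusion whose drift is an arbitrary polynomial plus a higher-degree damping of each coordinate, driven by independent additive noise. It need not be reversible. It is sampled at an arbitrary regular interval, with one view per sample and an unknown, state-dependent noise law. The mean response is an unknown bounded analytic function satisfying an explicit non-degeneracy condition, which a single binary neuron can meet. For Lebesgue-almost every drift in this class, we prove that the observations identify the equations up to an affine change of coordinates. Given bounds on the parameters, one moment-matching estimator recovers the coefficients from $T$ samples with error $O_P(T^{-1/2+\epsilon})$ for every $\epsilon>0$. In contrast, for binary observations the response function cannot be estimated uniformly at any polynomial rate, even when the equations are known. The main step is to show that finitely many eigenvalues of the generator are local coordinates on the space of equations and cannot be aliased by sampling.

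## 1 Introduction

A neural recording gives one noisy measurement of a circuit at each time step. The map from the circuit's state to the measured response is unknown, the noise depends on the state, and the recording has finite length. One would like to infer from such data the equations that the state obeys.

Muratore and Mathis (2026) approach this problem with DYSCO, which trains an encoder and a polynomial vector field with a multi-view contrastive loss. They prove affine identifiability for an injective observation map and additive, state-independent noise, in the limit of infinitely many views and infinite time. Their simulations suggest that more is true: the method works under Poisson noise, and on the Lorenz system it works with a single view. This leaves a basic question: *does one finite, noisy recording determine the governing equations, and how accurately?*

We answer this question for generic damped polynomial diffusions. A single view does not allow the state to be denoised, so we work with quantities that do not depend on the observation map at all: the eigenvalues of the generator. They appear as decay rates and frequencies of observable correlations. Our contributions are as follows.

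* *(i) Identification from one view.* For every sampling interval, almost every drift in the class is identified up to an affine map through any separating analytic sensor (Theorem 1a). The noise law is unknown, the sensor may be scalar, and the dynamics may be irreversible.
* *(ii) A nearly parametric rate.* Under the same assumptions, and with known bounds on the parameters, the coefficients are estimated at rate $T^{-1/2+\epsilon}$ (Theorem 1b,c). The rate when the whole latent path is observed without noise is $T^{-1/2}$ (Kutoyants, 2004).
* *(iii) A separation between equations and sensor.* With binary observations, the sensor cannot be estimated uniformly at any polynomial rate (Theorem 2).
* *(iv) Non-generic systems.* Every drift in the class, including sparse ones, is identified among the non-resonant models of a compact set, provided it is itself non-resonant and sampling is fast enough (Theorem 3).

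**Related Work** The closest works are Muratore and Mathis (2026) and its noiseless predecessor (González Laiz et al., 2025). Their theorems allow general discrete-time maps, whereas ours use a polynomial library, as in SINDy (Brunton et al., 2016) and its latent versions (Champion et al., 2019; Schmidt et al., 2026). Recent guarantees for latent differential equations assume noiseless, invertible observations (Wang et al., 2026; Trenta et al., 2026).

Observation noise has been removed when it is additive and independent of the state (Gassiat et al., 2020; Hälvä et al., 2021), or when competing models share the noise kernel (Tolle et al., 2026). Fu et al. (2025) assume that observations determine the distribution of the state through an injective operator, which is impossible for one binary response. For finitely many states, Alexandrovich et al. (2016) identify hidden Markov models with distinct, unknown emission laws. Sontag (2002) and Wieck-Sosa and Shalizi (2026) show that few generic measurements retain the distinctions within a finite-dimensional model. Here the sensor is infinite-dimensional, and distinguishability itself has to be proved.

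Several ideas that we use are established. Spectral inference for directly observed diffusions is due to Hansen et al. (1998), Kessler and Sørensen (1999) and Gobet et al. (2004). Chekroun et al. (2014) study generator eigenvalues through partial observations. Aliasing of finite-dimensional generators is treated by Phillips (1973) and Blevins (2017). Joannides and LeGland (1997) use quadratic variation as an additional observation. The main new ingredient is Proposition 4, a rigidity property of the spectrum of generic polynomial drifts, which yields both the absence of aliasing and the rate.

## 2 One Noisy View Identifies Latent Dynamical Systems

**Problem definition** Fix $d\ge1$ and an odd integer $\delta\ge3$. The latent state is the stationary solution in $\mathbb R^d$ of

$$
dx_t=f(x_t)\,dt+\sqrt2\,dw_t,\qquad f_j(x)=-\kappa_jx_j^\delta+\sum_{|\beta|\le\delta-1}\theta_{j\beta}\,x^\beta,\qquad \kappa_j>0. \tag{1}
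$$

The damping coefficients $\kappa_j$ are unknown and may be arbitrarily small. Independent noises of unknown positive intensities reduce to (1) by rescaling each coordinate. By a translation, we also set the coefficient of $x_j^{\delta-1}$ in $f_j$ to zero. The remaining $m$ coefficients form a vector $\Theta\in\mathcal T=(0,\infty)^d\times\mathbb R^{m-d}$. We write $L_\Theta=\nabla^2+f\cdot\nabla$ for the generator and $\nu$ for the stationary law.

We observe $y_1,\dots,y_T\in\mathbb R^D$ at a known interval $\Delta>0$. Given the latent path $x$, the observations are independent and satisfy

$$
\mathbb E[y_n\mid x]=g(x_{n\Delta}),\qquad \mathbb E[(y_n^i)^2\mid x]\le B^2, \tag{2}
$$

where $B\ge1$. Nothing else is assumed about the noise. It may be Gaussian, Poisson or Bernoulli. The unknown *sensor* $g$ belongs to $\mathcal G_B$, the set of maps $\mathbb R^d\to\mathbb R^D$ whose components extend holomorphically to $\{|\operatorname{Im}z|<1/B\}$ with modulus at most $B$.

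These normalizations reduce the affine gauge to a finite group. Two models are *equivalent* if $f'(Sx)=Sf(x)$ and $g'(Sx)=g(x)$ for a signed permutation matrix $S$. We write $\operatorname{dist}(\Theta',\Theta)$ for the Euclidean distance modulo these transformations.

**Separating sensors** Let $\mathcal Q$ be the smallest family of functions that contains the components of $g$ and is closed under $(q,\tilde q)\mapsto\nabla q\cdot\nabla\tilde q$. We call $g$ *separating* if

* the gradients of the members of $\mathcal Q$ span $\mathbb R^d$ at some point, and
* the identity is the only Euclidean isometry $\iota$ with $g\circ\iota=g$.

Every injective sensor is separating, and so is a scalar sensor with one anisotropic, skewed peak (Section 3).

**Model definition** Set $y_n^0=1$ and $g_0=1$. For a word $w\in\{0,\dots,D\}^\ell$ of length $|w|=\ell$, define

$$
M_w(\Theta,g)=\mathbb E\prod_{a=1}^{\ell}y_a^{w_a}=\mathbb E\prod_{a=1}^{\ell}g_{w_a}(x_{a\Delta}). \tag{3}
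$$

Each time step appears only once, so these moments do not depend on the noise law. Let $\widehat M_w$ be the average of the same product over all windows of the recording, with $\widehat M_w=0$ if $|w|>T/2$. Put

$$
\Lambda=4B(D+1),\qquad \|M\|=\sum_w\Lambda^{-|w|}|M_w|.
$$

Given a compact set $\mathcal K\subset\mathcal T$, the estimator $(\widehat\Theta,\widehat g)$ is any measurable minimizer, to within $1/T$, of

$$
\|M(\Theta',g')-\widehat M\|\qquad\text{over }(\Theta',g')\in\mathcal K\times\mathcal G_B. \tag{4}
$$

**Theorem 1 (Single-view estimation of noisy dynamics).** *For every $\Delta>0$ there is a Lebesgue-null set $\mathcal N_\Delta\subset\mathcal T$ with the following property. Consider the model (1)–(2), and assume:*

* *(A1) $\Theta\notin\mathcal N_\Delta$;*
* *(A2) $g\in\mathcal G_B$ is separating.*

*Then the following hold.*

*(a) If $\Theta'\in\mathcal T$, $g'$ is bounded and real-analytic, and $M(\Theta',g')=M(\Theta,g)$, then the two models are equivalent.*

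*(b) For every compact $\mathcal K\subset\mathcal T$ containing $\Theta$ and every $\epsilon\in(0,1)$, there is $C$ such that*

$$
\operatorname{dist}(\Theta',\Theta)\le C\,\|M(\Theta',g')-M(\Theta,g)\|^{1-\epsilon}\qquad\text{for all }(\Theta',g')\in\mathcal K\times\mathcal G_B .
$$

*(c) If $\Theta\in\mathcal K$, the estimator (4) satisfies $\operatorname{dist}(\widehat\Theta,\Theta)=O_P(T^{-1/2+\epsilon})$ for every $\epsilon>0$.*

*Proof.* See Appendix A. ∎

The null set does not depend on the sensor or the noise, and the estimator does not depend on $\epsilon$. The competing model in (a) and (b) need not be generic or separating.

## 3 Results

**Examples** With $\delta=3$, the class (1) contains every quadratic vector field, such as the Lorenz system, after adding an arbitrarily weak cubic damping. It also contains networks of cubic units with linear or quadratic coupling, such as the winner-take-all system of Muratore and Mathis (2026) without its input. Theorem 1 applies to almost every perturbation of these systems within the class.

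An injective sensor has rank $d$ somewhere, by the constant rank theorem, and has no symmetry. It is therefore separating.

Now let $D=1$. Suppose that $g$ has a unique global maximum, that its Hessian there has distinct nonzero eigenvalues $h_1,\dots,h_d$, and that its third derivative along each principal axis is nonzero. In principal coordinates centred at the maximum, $(\nabla g\cdot\nabla)^rg$ has quadratic part $\frac12\sum_i(2h_i)^rh_ix_i^2$. By the Vandermonde determinant, the functions with $0\le r<d$ have independent gradients at some nearby point. A symmetry must fix the maximum and preserve each axis, and the third derivatives forbid reversing an axis. Hence $g$ is separating. In particular, one such binary neuron suffices in Theorem 1, in any latent dimension.

**The sensor is harder than the equations** The rate in Theorem 1 does not come from estimating $g$ accurately.

**Theorem 2.** *Fix any $\Theta\in\mathcal T$ and $\Delta>0$. Let $D=1$, and let $y_n$ be Bernoulli with mean $g(x_{n\Delta})$, where $g\in\mathcal G_B$ and $\frac14\le g\le\frac34$. For every $\epsilon>0$ there are $c>0$ and sensors $g_T\in\mathcal G_{2B}$ with values in $[\frac18,\frac78]$ such that*

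$$
\|g_T-g\|_{L^2(\nu)}\ge c\,T^{-\epsilon},
$$

*while the total variation distance between the laws of $(y_1,\dots,y_T)$ under $g_T$ and under $g$ tends to zero.*

*Proof.* See Appendix C. ∎

Thus no estimator of $g$ has a polynomial rate uniformly over $\mathcal G_{2B}$, even given $\Theta$. Under the assumptions of Theorem 1c, the rate for $\widehat\Theta$ persists along this same sequence $g_T$, because the total variation distance vanishes.

**Non-generic systems** Sparse drifts form a null set, so Theorem 1 need not apply to them. Put $\omega=2\pi/\Delta$. Call an operator *non-resonant* if no two distinct eigenvalues differ by an element of $i\omega\mathbb Z$. Each $L_\Theta$ has discrete spectrum, so it is non-resonant for all but countably many $\Delta$.

**Theorem 3.** *For every $\Theta\in\mathcal T$ and every compact $\mathcal K\subset\mathcal T$, there is $\Delta_0>0$ such that the following holds for $\Delta<\Delta_0$. Let $g$ satisfy (A2), let $\Theta'\in\mathcal K$, and let $g'$ be bounded and real-analytic. If $L_\Theta$ and $L_{\Theta'}$ are each non-resonant and $M(\Theta',g')=M(\Theta,g)$, then the two models are equivalent.*

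*Proof.* See Appendix C. ∎

## 4 Discussion

For generic systems of the form (1), neither repeated views nor an injective observation map is needed to recover the equations. A single binary response estimates them with the same exponent, up to $\epsilon$, as the fully observed path. The library is essential to our argument: it makes the dynamics finite-dimensional, so that finitely many sensor-independent eigenvalues determine them locally. Theorem 2 shows that accurate equations need not come with an accurate observation map, which suggests evaluating the two separately.

**Limitations** We assume stationarity, no external input, an analytic sensor, and damping along the same coordinates in which the process noise is independent. When $d\ge2$, a single neuron that responds to only one linear combination of the state is not separating. The constants depend on the true model and on $\epsilon$, and may be large. The optimization (4) is non-convex, and we make no claim about its computational cost or about minimizers of the contrastive loss. We do not know whether $\epsilon$ can be removed.

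---

# Supplementary Material

## A Proof of Theoretical Results

We first fix the operator setting. Write $f=-\nabla V+b$, where $V=\sum_j\kappa_jx_j^{\delta+1}/(\delta+1)$ and $\deg b\le\delta-1$. Let $L=L_\Theta$ act on $\mathcal H=L^2(e^{-V}dx)$. Then $-L$ is unitarily equivalent to

$$
A_\Theta=-\nabla^2+\tfrac14\sum_j\kappa_j^2x_j^{2\delta}-\Big(b\cdot\nabla+\tfrac12\,b\cdot\nabla V+\tfrac12\nabla^2V\Big)\qquad\text{on }L^2(dx). \tag{5}
$$

The form domain $\{\phi\in H^1:|x|^\delta\phi\in L^2\}$ does not depend on $\Theta$. By comparison of degrees, the bracket is form-bounded by the first two terms with arbitrarily small relative bound. This remains true on the convex complex domain $\mathcal T_{\mathbb C}=\{|\arg\kappa_j|<\pi/4\text{ for all }j\}\times\mathbb C^{m-d}$. We use the following standard consequences (Kato, 1976, Chapters VI, VII and IX).

* **(F1)** The operators $A_\Theta$ form a holomorphic family with compact resolvent. The set $\mathcal S=\{(\Theta,\lambda):\lambda\in\operatorname{spec}L_\Theta\}$ is closed in $\mathcal T_{\mathbb C}\times\mathbb C$. Locally it is the zero set of a monic polynomial in $\lambda$ with holomorphic coefficients. For $t>0$, $e^{-tA_\Theta}$ is norm-continuous in $\Theta$.
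* **(F2)** For real $\Theta$, the numerical range of $A_\Theta$ lies in a translate of an arbitrarily narrow sector around the positive axis, locally uniformly in $\Theta$. The resolvent lies in a Schatten class, and $P_t=e^{tL}$ is Hilbert–Schmidt for $t>0$.
* **(F3)** $P_t$ is the Markov semigroup of (1). By the Perron–Frobenius theorem, $\nu$ has a positive density, defines a bounded functional on $\mathcal H$, and satisfies $\|P_th-\nu(h)\|_{\mathcal H}\le Ce^{-\gamma t}\|h\|_{\mathcal H}$ for some $\gamma>0$.

We also use that a pluripolar subset of $\mathbb C^n$ meets $\mathbb R^n$ in a Lebesgue-null set. A countable union of complex submanifolds of dimension less than $n$ is pluripolar.

The following proposition is proved in Appendix B.

**Proposition 4 (Spectral coordinates).** *There is $J\ge m$ such that almost every $\Theta\in\mathcal T$ lies in a complex ball $O$ on which $L_\Theta$ has simple eigenvalues $\lambda=(\lambda_1,\dots,\lambda_J)$, holomorphic in $\Theta$, with these properties:*

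* *(R1) the Jacobian of $(\lambda_1,\dots,\lambda_m)$ is invertible throughout $O$;*
* *(R2) no fixed nonzero $k\in\mathbb C^J$ lies in the column space of the $J\times m$ Jacobian $D\lambda$ at every point of a nonempty open subset of $O$.*

*Proof of Theorem 1.* The proof has seven steps.

**Step 1: Generic equations cannot be aliased.** We claim that almost every $\Theta$ has the following property:

> **(P)** If $\Theta'\in\mathcal T$ and $\operatorname{spec}L_\Theta\subset\operatorname{spec}L_{\Theta'}+i\omega\mathbb Z$, then $L_\Theta\oplus L_{\Theta'}$ is non-resonant.

First let $\omega$ vary. Countably many balls from Proposition 4 cover almost all of $\mathcal T$. Fix one, and fix a nonzero pair $(k,l)\in\mathbb Z^J\times\mathbb Z$. By (F1), the conditions

$$
\lambda_j(\Theta)-i\omega k_j\in\operatorname{spec}L_{\Theta'}\ \ (j\le J),\qquad \zeta,\zeta'\in\operatorname{spec}(L_\Theta\oplus L_{\Theta'}),\qquad \zeta-\zeta'=i\omega l
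$$

define an analytic set of points $(\Theta,\omega,\Theta',\zeta,\zeta')\in O\times\mathbb C\times\mathcal T_{\mathbb C}\times\mathbb C^2$. Split it into countably many complex manifolds.

Suppose that the projection to $(\Theta,\omega)$ has rank $m+1$ somewhere on one of them. Then $\Theta',\zeta,\zeta'$ can be chosen as holomorphic functions of $(\Theta,\omega)$ on an open set. Shrink this set so that $\Theta'$ has constant rank. Since $\Theta'$ has only $m$ components, every point lies on a regular holomorphic curve along which $\Theta'$ is constant. The spectrum of $L_{\Theta'}$ is discrete, so $\lambda(\Theta)-i\omega k$ is constant along the curve. Its nonzero tangent $(v,\tau)$ therefore satisfies

$$
D\lambda\,v=i\tau k .
$$

If $k\ne0$, then $\tau\neq0$ by (R1). Thus $k$ lies in the column space of $D\lambda$ on an open set, contradicting (R2).

If $k=0$, then $\Theta$ is constant along the curve by (R1). So are $\zeta$ and $\zeta'$, and so is $\omega$ because $l\ne0$. This is again a contradiction.

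The projection of the analytic set is therefore pluripolar. Taking the union over $(k,l)$ and the balls, (P) holds for almost every real pair $(\Theta,\omega)$.

Finally, the rescaling $f(x)\mapsto\sqrt c\,f(\sqrt c\,x)$ is a diffeomorphism of $\mathcal T$ that multiplies the spectrum by $c>0$. By Fubini's theorem and this rescaling, (P) holds for every $\omega>0$ and almost every $\Theta$.

Let $\mathcal N_\Delta$ be the set where (P) or the conclusion of Proposition 4 fails. Taking $\Theta'=\Theta$ in (P) shows that $L_\Theta$ is non-resonant under (A1).

**Step 2: Without resonance, sampling loses nothing.** Let $\mathbf L$ be one of our generators with real coefficients, or a direct sum of two, and assume it is non-resonant. Let $c(t)=a(e^{t\mathbf L}h)$ for a vector $h$ and a bounded functional $a$. We claim that

$$
c(n\Delta)=0\ \text{ for all }n\ge1\quad\Longrightarrow\quad c(t)=0\ \text{ for all }t\ge0. \tag{6}
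$$

This is Keldysh's completeness argument. If no eigenvalue has real part $-R$, then as $t\to\infty$,

$$
c(t)=\sum_{\operatorname{Re}\lambda>-R}p_\lambda(t)e^{\lambda t}+O(e^{-Rt}). \tag{7}
$$

The sum is finite, and the polynomial $p_\lambda$ encodes the polar part of $r(z)=a((z-\mathbf L)^{-1}h)$ at $\lambda$. The numbers $e^{\lambda\Delta}$ are distinct, so the hypothesis of (6) forces every $p_\lambda$ to vanish. Thus $r$ is entire.

A Schatten-class resolvent is a quotient of entire functions of finite order (Dunford and Schwartz, 1963, §XI.9), so $r$ has finite order. By (F2), $r(z)=O(1/|z|)$ outside every sector around the negative axis. The Phragmén–Lindelöf principle on a sufficiently narrow sector shows that $r$ is bounded. Hence $r=0$, and so $c=0$.

**Step 3: The noise-free signal determines the state.** Write $\mathbf q=(q)_{q\in\mathcal Q}$, indexed by the countably many expressions that generate $\mathcal Q$. By Itô's formula, the quadratic covariations satisfy

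$$
d\langle q(x),\tilde q(x)\rangle_t=2\,(\nabla q\cdot\nabla\tilde q)(x_t)\,dt .
$$

By induction, the path of $g(x)$ on any time interval determines the path of $\mathbf q(x)$ on that interval, including its endpoints. The rule for doing so does not depend on the model.

Let $\mathcal R$ be the set where the gradients of $\mathcal Q$ span $\mathbb R^d$. It has full measure, by (A2) and analyticity. Let $g'$ be another analytic sensor, with family $\mathbf q'$. We claim that

$$
x\in\mathcal R,\ \ \mathbf q(x)=\mathbf q'(x')\quad\Longrightarrow\quad g'\circ\iota=g\ \text{ for a Euclidean isometry }\iota\text{ with }\iota(x)=x'. \tag{8}
$$

Choose $q_1,\dots,q_d$ whose Gram matrix $G_{ab}=\nabla q_a\cdot\nabla q_b$ is invertible at $x$. Its entries belong to $\mathcal Q$, so the primed Gram matrix is invertible at $x'$. Use $z_a=q_a$ and $z_a=q_a'$ as analytic coordinates near $x$ and $x'$. In these coordinates,

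$$
\partial_{z_a}=\sum_b(G^{-1})_{ab}\,\nabla q_b\cdot\nabla .
$$

Every $z$-derivative of a member of $\mathcal Q$ is therefore a universal polynomial in members of $\mathcal Q$ and $1/\det G$. It follows that $(g,G)$ and $(g',G')$ have the same Taylor series in $z$.

The matrix $G$ is the inverse of the Euclidean metric in these coordinates. Matching the two charts thus gives a local isometry that carries $g$ to $g'$. It extends to a global isometry, and (8) follows by analytic continuation.

Taking $g'=g$ and using (A2), we see that $\mathbf q$ is injective on $\mathcal R$. Hence $x_0$ is almost surely a measurable function of the future signal $(g(x_t))_{t\ge0}$, and also of the past signal $(g(x_t))_{t\le0}$.

**Step 4: Every eigenvalue appears in the observed moments.** Regard each $g_i$, $0\le i\le D$, as a multiplication operator. Consider the *future vectors* and *past functionals*

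$$
h=g_{i_0}P_{t_1}g_{i_1}\cdots P_{t_r}g_{i_r}\mathbf 1,\qquad a(\phi)=\nu\big(g_{j_0}P_{s_1}g_{j_1}\cdots P_{s_p}g_{j_p}\phi\big),
$$

with all time gaps in $\{\Delta,2\Delta,\dots\}$.

Suppose that a bounded functional annihilates all future vectors. Applying (6) to one gap at a time, it does so for all nonnegative gaps. The functional is integration against $\varrho\,d\nu$ for some $\varrho\in L^1(\nu)$. The signal is bounded, so a monotone class argument gives $\mathbb E[\varrho(x_0)\mid\text{future signal}]=0$. By Step 3, $\varrho=0$. Thus the future vectors span a dense subspace of $\mathcal H$.

In the same way, if all past functionals vanish at $\phi\in\mathcal H$, then $\mathbb E[\phi(x_0)\mid\text{past signal}]=0$, and so $\phi=0$.

For each eigenvalue $\lambda$, with spectral projection $\Pi_\lambda$, we can therefore choose $a$ and $h$ with $a(\Pi_\lambda h)\ne0$. The sequence

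$$
c_n=a(P_\Delta^nh),\qquad n\ge1, \tag{9}
$$

consists of moments $M_w$ with $|w|=n+O(1)$. Its expansion (7) contains $e^{\lambda\Delta n}$ with a nonzero coefficient.

**Step 5: Matching moments gives affine recovery.** Let $(\Theta',g')$ have the same moments. The sequence (9) then also has an expansion in the eigenvalues of $L_{\Theta'}$. Since $L_\Theta$ is non-resonant, comparing the two expansions gives

$$
\operatorname{spec}L_\Theta\subset\operatorname{spec}L_{\Theta'}+i\omega\mathbb Z. \tag{10}
$$

By (P), $L_\Theta\oplus L_{\Theta'}$ is non-resonant. Apply (6) to differences of corresponding moments, one gap at a time. All moments of the bounded processes $g(x_t)$ and $g'(x'_t)$ then agree at arbitrary real times, so these processes have the same law. By Step 3, so do $\mathbf q(x_t)$ and $\mathbf q'(x_t')$.

The Borel sets $\mathbf q(\mathcal R)$ and $\mathbf q'(\mathbb R^d)$ both have full measure for the common marginal, so they intersect. By (8), there is an isometry $\iota(x)=Sx+x_*$ with $g'\circ\iota=g$, and hence $\mathbf q'\circ\iota=\mathbf q$. Inverting $\mathbf q$ on $\mathcal R$ shows that the processes $\iota(x_t)$ and $x'_t$ have the same law. Therefore

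$$
f'(Sx+x_*)=Sf(x).
$$

The terms of top degree give $V'(Sx)=V(x)$. Taking Hessian determinants, $\prod_j(Sx)_j^{\delta-1}$ is proportional to $\prod_jx_j^{\delta-1}$. So the orthogonal matrix $S$ is a signed permutation. Our normalization of the coefficient of $x_j^{\delta-1}$ then forces $x_*=0$. This proves (a).

**Step 6: Eigenvalues are almost Lipschitz in the moments.** Put $\eta=\|M(\Theta',g')-M(\Theta,g)\|$. The set $\mathcal K\times\mathcal G_B$ is compact when sensors carry the topology of locally uniform convergence. The map $M$ is continuous on it, by (F1), (F3) and dominated convergence. By (a), when $\eta$ is small, $\Theta'$ is close to $\Theta$ after a signed permutation. It suffices to treat this case.

Fix $i\le m$. By non-resonance, $\mu=e^{\lambda_i(\Theta)\Delta}$ is a simple eigenvalue of $P_\Delta$. Choose (9) so that the coefficient $\alpha$ of $\mu^n$ is nonzero, and let $c_n'$ be the corresponding moments of the primed model. Then

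$$
|c_n-c_n'|\le C\Lambda^n\eta .
$$

We now use annihilating polynomials, as in Prony's method. Choose $\rho\in(0,|\mu|)$ different from the modulus of every eigenvalue of $P_\Delta$. Let $\chi_1$ be the characteristic polynomial of the part of $P'_\Delta$ with spectrum in $\{|z|>\rho\}$. Let $\chi_0$ be the same polynomial for $P_\Delta$, divided by $z-\mu$. By (F1), for $\Theta'$ near $\Theta$ these polynomials have fixed degrees and bounded coefficients. The remaining spectral parts contribute $O(\rho^n)$ to $c_n$ and $c'_n$, uniformly in $(\Theta',g')$.

Apply $\chi_0\chi_1$, evaluated at the shift $n\mapsto n+1$, to $c-c'$. This removes every term of modulus greater than $\rho$ except $\alpha\mu^n$. Hence

$$
|\alpha\,\chi_0(\mu)\,\chi_1(\mu)|\,|\mu|^n\le C_\rho\,(\Lambda^n\eta+\rho^n).
$$

We have $\chi_0(\mu)\ne0$. Moreover, $\mu'=e^{\lambda_i(\Theta')\Delta}$ is the only root of $\chi_1$ near $\mu$, and it is simple. Taking $n=\lceil\log(1/\eta)/\log(\Lambda/\rho)\rceil$ gives

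$$
|\mu-\mu'|\le C_\rho\,\eta^{\log(|\mu|/\rho)/\log(\Lambda/\rho)} .
$$

The exponent tends to $1$ as $\rho\to0$. By (R1), $|\Theta'-\Theta|\le C\max_{i\le m}|\lambda_i(\Theta')-\lambda_i(\Theta)|$ near $\Theta$. This proves (b).

**Step 7: The empirical moments converge at the parametric rate.** Let $|w|=\ell$. Each product averaged in $\widehat M_w$ has second moment at most $B^{2\ell}$. By conditional independence and (F3), the products from two windows separated by $s\ge1$ steps have covariance at most $CB^{2\ell}e^{-\gamma\Delta s}$ in absolute value. Thus

$$
\mathbb E|\widehat M_w-M_w|\le CB^\ell\sqrt{\ell/T}.
$$

This also holds for $\ell>T/2$, because $|M_w|\le B^\ell$. Summing over words,

$$
\mathbb E\|\widehat M-M\|\le CT^{-1/2}\sum_{\ell\ge1}4^{-\ell}\sqrt\ell=O(T^{-1/2}).
$$

By (4), $\|M(\widehat\Theta,\widehat g)-M\|\le2\|\widehat M-M\|+1/T$. Part (c) now follows from (b). ∎

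**Remark (Correlated noise).** Suppose that observations are conditionally independent only when they are at least $n_0$ steps apart. Since $\Delta$ is arbitrary, Theorem 1 applies to the subsampled recording, with the null set $\mathcal N_{n_0\Delta}$.

## B Spectral Coordinates for Polynomial Drifts

We prove Proposition 4 first near a product of one-dimensional systems, and then extend it by analytic continuation. Test polynomials may have complex coefficients.

**Step 1: Two facts about phase-space integrals.** Fix a real polynomial $u$ of degree $\delta$ with leading coefficient $-1$ and no $x^{\delta-1}$ term. Choose it to have $\delta$ simple real roots and critical values of pairwise distinct absolute value. For a polynomial $W$ and $E\ge0$, set

$$
\mathcal A_W(E)=\iint_{\xi^2+u(x)^2\le E}W(x)\,dx\,d\xi,\qquad I(E)=\mathcal A_1(E).
$$

Define $a_W$ by $a_W(I(E))=\mathcal A_W(E)$, and let $\mathcal V=\{a_W:\deg W\le2\delta\}$.

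*(i) If $\deg W\le2\delta$ and $a_W=0$, then $W$ is a multiple of $uu'$.*

The Laplace transform gives $\int We^{-tu^2}dx=0$ for all $t>0$. So the image of the measure $W\,dx$ under $u^2$ is zero. Let $Z$ be a primitive of $W$. For large $s$, the set $\{u^2\le s\}$ is an interval whose endpoints satisfy $u(x)+u(x')=0$ and $Z(x)=Z(x')$.

The curve $u(x)+u(x')=0$ is smooth, because no two critical values sum to zero. It is also smooth at infinity, and hence irreducible. So $Z(x)=Z(x')$ on the whole complex curve. It follows that $Z$ is constant on the fibres of $u^2$, and is a polynomial in $u^2$. Since $\deg Z\le2\delta+1$, this proves (i).

*(ii) If all dilates $I\mapsto a(sI)$, $s>0$, of a function $a$ belong to $\mathcal V$, then $a$ is a multiple of $I$.*

The dilates span a finite-dimensional space of continuous functions that is translation-invariant in $\log I$. Such a space is spanned by functions $I^\alpha(\log I)^r$. Members of $\mathcal V$ vanish at $I=0$ and are analytic there, because the minima of $u^2$ are non-degenerate. At infinity they are $O(I^{1+2\delta/(\delta+1)})=o(I^3)$. So only $I$ and $I^2$ can occur.

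Let $E_*$ be the value of $u^2$ at a local maximum. In a Morse coordinate at this maximum, $E-u^2=(E-E_*)+z^2$. All other turning points at energy $E_*$ are simple. For $E$ slightly above $E_*$, this gives

$$
\mathcal A_W(E)=\alpha_W(E)+\beta_W(E)\log(E-E_*),
$$

with $\alpha_W,\beta_W$ analytic at $E_*$ and $\beta_1\not\equiv0$. The function $I(E)^2$ has a nonzero $\log^2(E-E_*)$ term, so it is not of this form. Thus $I^2\notin\mathcal V$, which proves (ii).

**Step 2: One dimension.** For $\hbar>0$, the generator with drift $2u/\hbar$ is similar to $-\hbar^{-2}H_\hbar$, where

$$
H_\hbar=-\hbar^2\partial_x^2+Q_\hbar,\qquad Q_\hbar=u^2+\hbar u'.
$$

The eigenvalues of $H_\hbar$ are simple. Let $\psi_0,\psi_1,\dots$ be its normalized eigenfunctions, in order of increasing eigenvalue, and put $\langle W\rangle_{n,\hbar}=\int W\psi_n^2\,dx$. Since $Q_\hbar'=[\partial_x,H_\hbar]$, we have $\langle Q_\hbar'\rangle_{n,\hbar}=0$. The weighted Weyl law (see Dimassi and Sjöstrand, 1999, Chapter 9) gives, for each $I>0$,

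$$
\Sigma_\hbar[W](I):=2\pi\hbar\sum_{2\pi\hbar n\le I}\langle W\rangle_{n,\hbar}\longrightarrow a_W(I)\qquad(\hbar\to0). \tag{11}
$$

Polynomial weights are allowed because eigenfunctions of bounded energy decay exponentially, uniformly in small $\hbar$.

Call $W$ *reduced* if $\deg W\le2\delta$ and $W$ has no $x^{2\delta-1}$ term. Subtracting a multiple of $Q_\hbar'$ reduces any polynomial of degree at most $2\delta$ without changing its moments. We have the following compactness statement:

> **(∗)** If $W_\hbar$ are reduced and $\Sigma_\hbar[W_\hbar](I)$ is bounded for each $I$ along a sequence $\hbar\to0$, then the $W_\hbar$ are bounded along that sequence.

Otherwise, normalizing and using (11) gives a nonzero reduced $W$ with $a_W=0$, contradicting (i). We draw two conclusions.

*(iii) For small $\hbar$, if $\deg W\le2\delta$ and $\langle W\rangle_{n,\hbar}=0$ for all $n$, then $W$ is a multiple of $Q'_\hbar$.*

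Indeed, reduced counterexamples along a sequence $\hbar\to0$ could be rescaled to violate (∗).

*(iv) Let $(k_n)$ be a fixed sequence. Suppose that for every small $\hbar$ there is $W_\hbar$ of degree at most $2\delta$ with $\langle W_\hbar\rangle_{n,\hbar}=k_n$ for all $n$. Then $(k_n)$ is constant.*

Suppose not. Reduce $W_\hbar$, remove its constant term, and normalize it to a polynomial $\widetilde W_\hbar$ of norm one. Its moments have the form $(k_n-c_\hbar)/N_\hbar$. Along a subsequence, $\widetilde W_\hbar\to\widetilde W$. By (i), $a_{\widetilde W}$ is not a multiple of $I$.

Fix $s>0$. By hypothesis, the same sequence $(k_n-c_\hbar)/N_\hbar$ is the moment sequence of a reduced polynomial $W^s_\hbar$ at parameter $\hbar/s$. Therefore

$$
\Sigma_{\hbar/s}[W^s_\hbar](I)=s^{-1}\,\Sigma_\hbar[\widetilde W_\hbar](sI)\longrightarrow s^{-1}a_{\widetilde W}(sI).
$$

By (∗) and (11), the limit belongs to $\mathcal V$. This holds for every $s$, contradicting (ii).

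**Step 3: Product systems.** For $(\hbar,c)\in(0,\infty)^{1+d}$, consider the drift

$$
f_j(x)=2\sqrt{c_j}\,u(\sqrt{c_j}\,x_j)/\hbar .
$$

It belongs to the class (1), and it is a gradient, $f=-\nabla U$. Conjugation by $e^{-U/2}$ turns $-L$ into $-\nabla^2+\sum_jQ_j(x_j)$, where $Q_j=f_j^2/4+f_j'/2$. The eigenfunctions are products $\psi_{\mathbf n}$, $\mathbf n\in\mathbb N_0^d$, of rescaled eigenfunctions from Step 2.

Using the weight $U$ in place of $V$ does not change the eigenvalues or their multiplicities, for this drift or nearby ones. Indeed, conjugation by $e^{z(U-V)/2}$ gives a holomorphic family of forms with the same principal part, and imaginary shifts of $z$ act unitarily.

Let $p$ be a tangent vector to $\mathcal T_{\mathbb C}$, viewed as a vector field. Put $\phi_{\mathbf n}=e^{U/2}\psi_{\mathbf n}$. If the eigenvalue $\lambda_{\mathbf n}$ is simple, its derivative in the direction $p$ is

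$$
G_{\mathbf n}(p)=\int\phi_{\mathbf n}\,(p\cdot\nabla\phi_{\mathbf n})\,e^{-U}dx=-\tfrac12\int W_p\,\psi_{\mathbf n}^2\,dx,\qquad W_p=\operatorname{div}p+f\cdot p. \tag{12}
$$

This formula defines a matrix $G$ with infinitely many rows and $m$ columns. Its entries are real-analytic in $(\hbar,c)$, whether or not the eigenvalues are simple.

*For small $\hbar$, $G$ has rank $m$.* Suppose that $Gp=0$. In each variable, use the monomials of degree at most $2\delta$ as a basis, but replace $x_j^{2\delta-1}$ by $Q_j'$. The map from a polynomial to its moments is a tensor product. By (iii), its kernel is spanned by the basis products that contain some $Q_j'$. Since $\deg W_p\le2\delta$,

$$
W_p=\sum_jQ_j'(x_j)\Big(b_j+\sum_{i\ne j}b_{ji}x_i\Big).
$$

The part of $W_p$ of degree $2\delta$ contains only the pure powers $x_j^{2\delta}$. Hence all $b_{ji}$ vanish.

Set $v_j=p_j-b_jf_j'/2$. Then $\operatorname{div}v+f\cdot v=0$. If $v\neq0$, its top homogeneous part satisfies $\sum_j\kappa_jx_j^\delta v_j^{\rm top}=0$. Either this part has degree less than $\delta$, or each $v_j^{\rm top}$ is a multiple of $x_j^\delta$. In both cases different summands share no monomial, so the equation is impossible. Thus $v=0$. Finally, $p_j$ has no $x_j^{\delta-1}$ term, so $b_j=0$ and $p=0$.

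Now fix a small $\hbar$, and choose $c$ outside countably many hyperplanes so that all eigenvalues are simple. Call this point $\Theta^0$. Enumerate its eigenvalues so that the first $m$ rows of $G$ are independent. Then (R1) holds near $\Theta^0$.

*For some finite $J$, (R2) holds near $\Theta^0$.* Let $K_J$ be the space of vectors in $\mathbb C^J$ that lie in the column space of $D(\lambda_1,\dots,\lambda_J)$ throughout some neighbourhood of $\Theta^0$. Such a vector is determined by its first $m$ entries. In this way the $K_J$ form a decreasing chain of subspaces of $\mathbb C^m$.

If none of them is zero, there is a nonzero infinite sequence $(k_{\mathbf n})$ whose truncations lie in every $K_J$. Each $(m+1)\times(m+1)$ minor of the augmented matrix $(G\mid k)$ then vanishes near the chosen $(\hbar,c)$. By analyticity, it vanishes for all $(\hbar,c)$. So for every small $\hbar$ there is $p$ with $k=Gp$.

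Freeze all indices but one, and integrate out the corresponding variables in (12). By (iv), $k_{\mathbf n}$ does not depend on the remaining index. Hence $k$ is constant. But $k_{\mathbf 0}=0$, because $\phi_{\mathbf 0}$ is constant. Thus $k=0$, a contradiction.

So $K_J=0$ for some $J$. The identity theorem, applied to the minors, gives (R2).

**Step 4: Continuation to almost every drift.** Analytic continuation preserves the property that a minor is not identically zero. It remains to continue $\lambda_1,\dots,\lambda_J$ simultaneously to almost every $\Theta$. This needs an argument, because eigenvalues of a non-self-adjoint family could escape to infinity along a given path. We adapt a classical argument for implicit functions, associated with Julia, Stoïlow and Tsuji.

Let $O\Subset\mathcal T_{\mathbb C}$ be a ball with rational centre and radius, and let $Y$ be an irreducible component of $\mathcal S\cap(O\times\mathbb C)$. Choose a large positive $\lambda_*$ at distance at least $1$ from all the spectra over $O$. Set

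$$
\varphi(\Theta)=\max\{-\log|\lambda-\lambda_*|:(\Theta,\lambda)\in Y\},\qquad\max\emptyset=-\infty .
$$

This function is upper semicontinuous because $Y$ is closed. Near a point where it is finite, it dominates the maximum over the roots of a local Weierstrass polynomial of $Y$, with equality at that point. That maximum is plurisubharmonic, so $\varphi$ is plurisubharmonic. It is not identically $-\infty$. Hence the projection of $Y$ omits only a pluripolar subset of $O$.

Let $\mathcal S^\circ$ be the part of $\mathcal S$ that is locally the graph of a single holomorphic function. Its complement in $\mathcal S$ is analytic and has dimension less than $m$. Let $\mathcal P$ be the union of the projection of this complement and the countably many omitted sets above. Then $\mathcal P$ is pluripolar.

Take a path from $\Theta^0$ to a point $\Theta\notin\mathcal P$. Cover it by a chain of small rational balls, and choose a point outside $\mathcal P$ in each successive overlap. An eigenvalue germ at one of these points lies on a component $Y$ over the next ball. This component contains a point of $\mathcal S^\circ$ over the next chosen point. Moreover, $Y\cap\mathcal S^\circ$ is path-connected, since $Y$ is irreducible.

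It follows that any one germ at $\Theta^0$ can be continued to $\Theta$ along a path arbitrarily close to the given path. Continuability persists under small changes of the path. Treating the $J$ germs one after another therefore gives a single path along which all of them continue.

Multiplicity is locally constant on $\mathcal S^\circ$, so the continued eigenvalues are simple. The continued tuples are represented by countably many holomorphic maps on rational balls. For each of these, discard the zero set of the Jacobian determinant of its first $m$ entries. Outside these zero sets and $\mathcal P$, both (R1) and (R2) hold on a small ball. This proves Proposition 4. ∎

## C Proofs of the Results of Section 3

*Proof of Theorem 2.* Write $A=A_\Theta$, and let $\tau_s=e^{s\partial_1}$ be translation in the first coordinate. Fix $t>0$. For real $s$, the operator $F(s)=\tau_se^{-tA}$ is the solution operator at time $t$ of

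$$
\phi'(r)=-\Big(\tau_{sr/t}\,A\,\tau_{-sr/t}-\frac st\,\partial_1\Big)\phi(r),\qquad 0\le r\le t .
$$

By (5), the associated forms are polynomial in $s$, and they have the same domain and principal part as $A$. After adding a constant, they are coercive uniformly for complex $s$ in a bounded set. By Lions' well-posedness theorem (Lions and Magenes, 1972, Chapter 3), the initial value problem is then a holomorphic family of isomorphisms. So $F$ extends to an entire function with values in the bounded operators. The same argument for the adjoint shows that $\widetilde F(s)=e^{-tA}\tau_{-s}$ is entire.

For real $s$ and $\xi$,

$$
e^{-tA}e^{i\xi x_1}e^{-tA}=e^{i\xi s}\,\widetilde F(s)\,e^{i\xi x_1}F(s).
$$

By analytic continuation, this also holds at $s=\pm iN$. So the left side has norm at most $C_Ne^{-N|\xi|}$ for every $N$. Take $t=\Delta/2$, and multiply on both sides by the Hilbert–Schmidt operator $e^{-\Delta A/2}$. This gives

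$$
\|P_\Delta\cos(\xi x_1)P_\Delta\|_{\rm HS}\le C_Ne^{-N|\xi|}. \tag{13}
$$

Set $\xi=\epsilon\log T$ and $g_T=g+h$, where $h=\frac18e^{-\xi}\cos(\xi x_1)$. We have $|h|\le\frac18$ on $\{|\operatorname{Im}z|<1\}$, so $g_T\in\mathcal G_{2B}$ and its values lie in $[\frac18,\frac78]$. By the Riemann–Lebesgue lemma, $\|h\|_{L^2(\nu)}\ge cT^{-\epsilon}$.

Replace $g$ by $g_T$ at one time step after another. At each replacement, integrate out the latent state at that step. The resulting change in total variation is at most

$$
\int\nu(dx)\,|P_\Delta hP_\Delta|(x,\mathbb R^d),
$$

where $|\cdot|$ denotes the variation of the kernel. By (F3) and the Cauchy–Schwarz inequality, this is at most $C\|P_\Delta hP_\Delta\|_{\rm HS}$. Taking $N=2/\epsilon$ in (13), the sum over the $T$ replacements is $O(1/T)$. ∎

*Proof of Theorem 3.* For $\lambda\in\operatorname{spec}L_\Theta$, the set

$$
Z_\lambda=\{\Theta'\in\mathcal T_{\mathbb C}:\lambda\in\operatorname{spec}L_{\Theta'}\}
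$$

is closed and analytic, by (F1). A decreasing sequence of closed analytic sets is eventually constant on any compact set. So there is a finite set $\mathcal E\subset\operatorname{spec}L_\Theta$ such that, for $\Theta'\in\mathcal K$,

$$
\mathcal E\subset\operatorname{spec}L_{\Theta'}\quad\Longrightarrow\quad\operatorname{spec}L_\Theta\subset\operatorname{spec}L_{\Theta'} .
$$

By (F2), there is $C$ such that every eigenvalue of $L_\Theta$, or of $L_{\Theta'}$ with $\Theta'\in\mathcal K$, whose real part is at least $\min_{\lambda\in\mathcal E}\operatorname{Re}\lambda$ has imaginary part in $[-C,C]$. Put $\Delta_0=\pi/C$.

The derivation of (10) used only (A2) and the non-resonance of $L_\Theta$, so (10) holds here. For $\Delta<\Delta_0$ we have $\omega>2C$, and (10) forces $\mathcal E\subset\operatorname{spec}L_{\Theta'}$. Hence $\operatorname{spec}L_\Theta\subset\operatorname{spec}L_{\Theta'}$. Since $L_{\Theta'}$ is non-resonant, so is $L_\Theta\oplus L_{\Theta'}$. The rest of Step 5 in Appendix A now shows that the two models are equivalent. ∎
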